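# Achieving a Financial Goal with Deferred Term Insurance in a Complete Market: An Index Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the probability that a policyholder's estate meets a given goal at death. She invests in a complete Brownian market, buys instantaneous term life insurance during a window such as $[m,m+n]$, and may hold instantaneous life annuities. Interest, risk premia, mortality and insurance prices may depend on the whole past of the market. Net consumption must lie between zero and the income that the goal would earn.

We prove that the capital needed to meet the goal on a random set of dates is a submodular function of that set. As a result, one index process $\kappa$, independent of initial wealth, determines the maximum probability for every initial wealth. If the index at death has no atoms, the essentially unique optimal policy below the safe level secures the goal exactly when $\kappa$ is below a constant. We give a nondegeneracy condition that excludes atoms.

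In a Black–Scholes market with nonzero risk premium and age-dependent data, the policy is a threshold rule. If, in addition, there is no consumption, annuity or restriction on insurance dates, the threshold is the unique solution of an integral equation.

## 1. Introduction

Since Richard (1975), life insurance and investment have mostly been combined through expected utility. Bayraktar, Promislow and Young (2014) proposed instead to maximize the probability of leaving a given bequest, and solved that problem for constant mortality and a riskless asset. Their 2015 paper let mortality vary with age, solved special cases, and named life annuities as a next step.

Bayraktar and Young (2016) treated a Black–Scholes market without insurance. Bayraktar, Promislow and Young (2016), the work closest to ours, added term insurance. With constant coefficients, they found that it is bought only above a certain wealth, and they asked about time-varying consumption. Liang and Young (2020) introduced ambiguity. Campbell, Capponi and Parashar (2026) and Liang, Strub, Wang and Yang (2026) study other Markovian goal problems, without life insurance.

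Li and Zhang (2023) asked what happens when cover is deferred for $m$ years and lasts for $n$ years. They left deferral with income and consumption for future work. A deferred term contract is a set of dates with a price, and this suggests our approach. We price every random set of dates and optimize over the sets.

If this price were additive, the Neyman–Pearson lemma would solve the problem, as it does for a fixed deadline (Browne, 1999; Föllmer and Leukert, 1999; see Sekine, 2000, for defaultable claims). It is not additive. Insurance cannot be sold at its purchase price, and consumption must be financed for as long as future cover is planned. Our main observation is that the price is nevertheless *submodular*: covering further dates costs less when more dates are already covered.

The passage from submodularity to nested optimal sets is due to Huber and Strassen (1973); see also Topkis (1978) and, for finite sets, Edmonds (1970) and Fujishige (1980). We reprove the version we need. The contribution here is the submodularity of the insurance problem and the solution it yields. To our knowledge, earlier solutions of this problem with both insurance and a risky asset require time-homogeneous models.

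Section 2 proves the index theorem in a complete Brownian market, under the bound (2.1) on net consumption and with no Markov assumption. Section 3 gives an equation for the index when there is no consumption, annuity or window and the index has no ties. Section 4 treats the Black–Scholes market with age-dependent data. Section 5 concludes and lists what is not covered.

## 2. Purchasing deferred term insurance in a complete market

### 2.1. The model

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. All processes and subsets of $\Omega\times[0,\infty)$ are progressively measurable. Relations between them hold $dP\,dt$-almost everywhere. Local integrability is meant pathwise.

**Market.** The interest rate is $r$ and the market price of risk is $\gamma$, with $r$ and $|\gamma|^2$ locally integrable. The state-price density is
$$\xi_t=\exp\Big(-\int_0^t\big(r_s+\tfrac12|\gamma_s|^2\big)ds-\int_0^t\gamma_s\cdot dB_s\Big).$$
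The market is complete: the exposure $z$ of wealth to $B$ may be any locally square-integrable process.

**Mortality.** The force of mortality $\lambda>0$ is locally integrable, and $\int_0^\infty\lambda\,dt=\infty$. The lifetime $\delta$ satisfies
$$P(\delta>t\mid\mathcal F_\infty)=S_t:=e^{-\int_0^t\lambda_sds}.$$
Put $g=\lambda S$ and $\nu(A)=E\int_0^\infty g_t1_A\,dt$. Thus $\nu$ is a probability measure, and $\int X\,d\nu=EX_\delta$ for $X\ge0$.

**Insurance.** Term insurance is sold on a set $I$, for example $[m,m+n]$. Its premium rate $h>0$ is paid while cover is in force. We assume $h1_I$ locally integrable and put $h=\infty$ off $I$, with $\infty\cdot0=0$.

A negative death benefit is an instantaneous life annuity. It earns a locally integrable rate $\alpha$ with $0\le\alpha\le h$. The case $\alpha=0$ amounts to having no annuities.

**Goal and consumption.** The goal is the market value of an income stream $b>0$:
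$$f_t=\xi_t^{-1}E\Big[\int_t^\infty\xi_sb_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad f_0<\infty .$$
For a constant goal $f$, constant $r>0$ and bounded $\gamma$, take $b=rf$. Throughout the paper, consumption net of income satisfies
$$0\le c\le b.\tag{2.1}$$

With death benefit $D$, wealth before death follows
$$dW=\big(rW+\gamma\cdot z-c1_{\{W>0\}}-hD^++\alpha D^-\big)dt+z\cdot dB,\qquad W_0=w.\tag{2.2}$$
A strategy is *admissible* if these integrals exist, $W\ge0$ and $W+D\ge0$. Then $\xi e^{-\int\alpha}W$ is a nonnegative supermartingale, so $W=D=0$ after ruin. The *success set* of the strategy is $\{W+D\ge f\}$. The maximum probability of achieving the goal is
$$\Phi(w)=\sup\nu(W+D\ge f),$$
where the supremum is over admissible strategies.

### 2.2. The index theorem

A *plan* is a set $A\subset\Omega\times[0,\infty)$ on which the goal is to be met. Define
$$\tau^A=\inf\Big\{t:\int_0^t1_{A\setminus I}\,ds>0\Big\},\qquad L^A_t=\xi_t\exp\Big(-\int_0^t(h1_A+\alpha1_{A^c})\,ds\Big),$$
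$$N^A_t=E\Big[\int_t^\infty g1_A\,ds\,\Big|\,\mathcal F_t\Big],\qquad c^A=c\,1_{\{N^A>0\}}.$$
Thus $\tau^A$ is the first time at which the goal must be met outside the window, and $L^A$ vanishes after it. For $t\le\tau=\tau^A$, define $W^A$ by
$$L^A_tW^A_t=E\Big[\int_t^{\tau}L^A(c^A+hf1_A)\,ds+L^A_\tau f_\tau1_{\{\tau<\infty\}}\,\Big|\,\mathcal F_t\Big].\tag{2.3}$$
The *cost* of the plan is $C(A)=W^A_0$.

**Theorem 2.1.** Assume (2.1). There is a process $\kappa$ with values in $(0,\infty)$, independent of initial wealth, with the following properties. Write $A_k=\{\kappa\le k\}$.

1. For every $w\ge0$,
$$\Phi(w)=\inf_{k>0}\Big\{\frac wk+E\Big(1-\frac{\kappa_\delta}{k}\Big)^+\Big\}.\tag{2.4}$$
Moreover, $\Phi(w)=1$ if and only if $w$ is at least the safe level
$$\bar w=E\kappa_\delta=f_0-E\int_0^\infty\xi_te^{-\int_0^th\,ds}(b_t-c_t)\,dt.\tag{2.5}$$

2. Let $w=E[\kappa_\delta;\kappa_\delta\le k]$. An optimal strategy holds wealth $W^{A_k}$ and death benefit
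$$D=(f-W)1_{\{\kappa\le k\}}-W1_{\{\kappa>k\}}$$
until $\tau^{A_k}$, after which it meets the goal without insurance. Every optimal strategy has success set $A_k$ and this wealth process until $\tau^{A_k}$. If $k<k'$, then $W^{A_k}\le W^{A_{k'}}$ until $\tau^{A_{k'}}$.

3. The index $\kappa$ is the unique maximizer of $E\sqrt{\eta_\delta}$ over the convex set of processes $\eta\ge0$ such that $\int_A\eta\,d\nu\le C(A)$ for all plans $A$.

4. Suppose also that the following holds.

   **(N)** The first component $\gamma^1$ of $\gamma$ is a nonzero constant. All other data are progressively measurable for the filtration of $(B^2,\dots,B^d)$, so deterministic if $d=1$. Finally, $E\int_0^\varepsilon(g+\xi c)\,dt=O(\varepsilon)$ as $\varepsilon\downarrow0$.

   Then $\kappa_\delta$ has no atoms, part 2 covers every $w\in(0,\bar w)$, and $\Phi$ is strictly concave on $[0,\bar w]$.

Equivalently to (2.4), if $Q$ is the quantile function of $\kappa_\delta$, then $\Phi\big(\int_0^pQ(u)\,du\big)=p$ for $0\le p\le1$. When $\alpha=0$, the position $D=-W$ may be replaced by $D=0$.

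The proof uses four lemmas. The first shows that $C(A)$ is the least capital that finances $A$.

**Lemma 2.2.** Put $q^A=b-c^A+\alpha f1_{A^c}\ge0$. For $t\le\tau^A$,
$$L^A_t(f_t-W^A_t)=E\Big[\int_t^\infty L^Aq^A\,ds\,\Big|\,\mathcal F_t\Big],\tag{2.6}$$
and $W^A_t>0$ if and only if $N^A_t>0$. An admissible strategy whose success set contains $A$ exists if and only if $w\ge C(A)$. If $w=C(A)$, its wealth equals $W^A$ until $\tau^A$.

*Proof.* Write $L,N,\tau$ for $L^A,N^A,\tau^A$. The process $\xi f+\int\xi b$ is a uniformly integrable martingale, and $\xi f$ is of class (D) and tends to zero. By Itô's formula,
$$Lf+\int L\,(b+hf1_A+\alpha f1_{A^c})\,ds$$
is a local martingale on $[0,\tau]$. Since $Lf\le\xi f$, localization and monotone convergence show that it is a uniformly integrable martingale. Subtracting (2.3) gives (2.6). In particular, $0\le W^A\le f$.

If $N_t=0$, then $A$ is null after $t$, $N$ stays at zero and $\tau=\infty$. Hence $W^A_t=0$. Conversely, if $W^A_t=0$, then (2.3) forces $\tau=\infty$ and $A$ null after $t$. Hence $N_t=0$.

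*Sufficiency.* We have just shown that $c^A=c1_{\{W^A>0\}}$ on $[0,\tau]$. Martingale representation and Itô's formula then show that $W^A$ solves (2.2) there, for some $z$ and
$$D=(f-W^A)1_A-W^A1_{A^c}.$$
If $\tau<\infty$, then $W^A_\tau=f_\tau$. From then on, hold the portfolio that pays $b$ and deposit $b-c\ge0$ in the bank. Wealth stays at least $f$. Any initial surplus can be kept in the bank and consumed after $W^A$ reaches zero.

*Necessity.* Suppose that a strategy succeeds on $A$. Since ruin is permanent, $c1_{\{W>0\}}\ge c^A$. The net premium $hD^+-\alpha D^-$ is at least $hD\ge h(f-W)$ on $A\cap I$, and at least $-\alpha W$ everywhere. Therefore
$$LW+\int L(c^A+hf1_A)\,ds$$
is a nonnegative local supermartingale on $[0,\tau]$, hence a supermartingale.

On $A\setminus I$ we have $D\le0$, so $W\ge f$. Continuity gives $W_\tau\ge f_\tau$ when $\tau<\infty$. Thus $W\ge W^A$ on $[0,\tau]$. If $w=C(A)$, the nonnegative supermartingale $L(W-W^A)$ starts at zero and so vanishes. ∎

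**Lemma 2.3.** The cost is increasing and submodular:
$$C(A\cup A')+C(A\cap A')\le C(A)+C(A').$$
It is also lower semicontinuous: if $1_{A^{(j)}}\to1_A$ a.e., then $C(A)\le\liminf C(A^{(j)})$.

*Proof.* By (2.6),
$$C(A)=f_0-E\int_0^\infty L^Aq^A\,dt.\tag{2.7}$$
Both $L^A$ and $q^A$ are nonnegative and decrease with $A$, so $C$ is increasing.

Denote the values of $L$ at $A,A',A\cup A',A\cap A'$ by $L,L',L^\cup,L^\cap$, and use the same notation for $q$ and $N$. Then
$$L^\cup+L^\cap-L-L'=L^\cap\Big(1-e^{-\int_0^t(h-\alpha)1_{A\setminus A'}ds}\Big)\Big(1-e^{-\int_0^t(h-\alpha)1_{A'\setminus A}ds}\Big)\ge0.$$
Also $\{N^\cup>0\}=\{N>0\}\cup\{N'>0\}$ and $\{N^\cap>0\}\subset\{N>0\}\cap\{N'>0\}$. Hence $q^\cup+q^\cap\ge q+q'$. It follows that
$$\begin{aligned}L^\cap q^\cap&\ge(L+L'-L^\cup)(q+q'-q^\cup)\\&=Lq+L'q'-L^\cup q^\cup+(L-L^\cup)(q'-q^\cup)+(L'-L^\cup)(q-q^\cup).\end{aligned}$$
The last two terms are nonnegative. Integration in (2.7) gives submodularity.

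Now let $1_{A^{(j)}}\to1_A$. Fatou's lemma gives $\limsup L^{A^{(j)}}\le L^A$. Conditional dominated convergence gives $N^{A^{(j)}}\to N^A$, so $\limsup q^{A^{(j)}}\le q^A$. The integrands in (2.7) are dominated by $L^\emptyset q^\emptyset$, whose integral is $f_0$. The reverse Fatou lemma completes the proof. ∎

The next lemma adapts the constructions of Huber and Strassen and of Edmonds.

**Lemma 2.4.** Put $F_k=C-k\nu$. There is a process $\kappa$ with values in $(0,\infty)$ such that, for each $k>0$, the sets $\{\kappa<k\}$ and $A_k=\{\kappa\le k\}$ are the smallest and largest minimizers of $F_k$. It is the only positive finite process satisfying
$$\int_A\kappa\,d\nu\le C(A)\ \text{ for all }A,\qquad\text{with equality for every }A=\{\kappa\le k\}.\tag{2.8}$$
Equality also holds for $A=\{\kappa<k\}$.

*Proof.* Let $\Delta(A)=F_k(A)-\inf F_k\ge0$. Submodularity gives $\Delta(A\cup A')\le\Delta(A)+\Delta(A')$. Choose plans with $\Delta(A^{(j)})\le2^{-j}$. Lower semicontinuity first gives $\Delta(\bigcup_{j\ge i}A^{(j)})\le2^{1-i}$, and then $\Delta(\limsup A^{(j)})=0$. So minimizers exist.

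If $A$ minimizes $F_k$ and $A'$ minimizes $F_{k'}$, with $k<k'$, then
$$F_k(A\cap A')+F_{k'}(A\cup A')\le F_k(A)+F_{k'}(A')-(k'-k)\,\nu(A\setminus A').$$
Hence $A\subset A'$. Choose a minimizer for each rational $k>0$, and let $\kappa$ at a point be the infimum of those $k$ whose minimizer contains that point. Every minimizer of $F_k$ then lies between $\{\kappa<k\}$ and $A_k$. These two sets are monotone limits of minimizers, and $k\mapsto\min F_k$ is continuous. By lower semicontinuity, both minimize $F_k$.

Comparison with the full plan gives $k\,\nu(\kappa>k)\le f_0$, so $\kappa<\infty$. Comparison with the empty plan gives $C(\kappa=0)\le C(A_k)\le k$ for every $k$. Lemma 2.2 then gives $\nu(\kappa=0)=0$.

The concave function $k\mapsto\min F_k$ vanishes at zero and has supergradient $-\nu(A_k)$ at $k$. Hence $\min F_k=-E(k-\kappa_\delta)^+$. This gives both equalities in the statement.

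For the inequality in (2.8), fix $A$ and $\varepsilon>0$, and put $U_j=\{\kappa\le j\varepsilon\}$. By submodularity and the minimality of $U_j$,
$$\begin{aligned}C(A\cap U_{j+1})-C(A\cap U_j)&\ge C\big(U_j\cup(A\cap U_{j+1})\big)-C(U_j)\\&\ge j\varepsilon\,\nu\big(A\cap(U_{j+1}\setminus U_j)\big).\end{aligned}$$
Summing over $j\ge0$ gives $C(A)\ge\int_A\kappa\,d\nu-\varepsilon$.

Finally, suppose that $\kappa'$ satisfies (2.8). Then $F_k(A)\ge\int_A(\kappa'-k)\,d\nu\ge F_k(\kappa'\le k)$ for every $A$. Thus $\{\kappa<k\}\subset\{\kappa'\le k\}\subset A_k$ for all rational $k>0$, and $\kappa'=\kappa$. ∎

**Lemma 2.5.** Under (N), $\kappa_\delta$ has no atoms.

*Proof.* Put
$$v(y)=\max_A\{\nu(A)-yC(A)\}=E(1-y\kappa_\delta)^+.$$
An atom at $k$ would give $v$ a kink at $1/k$. We show that there is no kink.

Fix $\varepsilon>0$ and let $Z=\exp\big(-\gamma^1B^1_\varepsilon-\frac12(\gamma^1)^2\varepsilon\big)$. For a plan that is empty on $[0,\varepsilon]$, let $C^\varepsilon(A)$ be its cost (2.3) with the integral over $[0,\varepsilon]$ omitted. Then
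$$0\le C(A)-C^\varepsilon(A)\le E\int_0^\varepsilon\xi c\,dt.$$
Let $V(y)$ be the supremum of $\nu(A)-yC^\varepsilon(A)$ over those plans of this kind that depend on $B^1$ only through its increments after $\varepsilon$. The function $V$ is convex and $f_0$-Lipschitz.

The same supremum over all plans empty on $[0,\varepsilon]$ equals $\tilde v(y):=EV(yZ)$. For the upper bound, condition on the path of $B^1$ on $[0,\varepsilon]$. By (N), this path affects the later data only through the factor $Z$ in $\xi$. For the lower bound, round $yZ$ to a fine grid and use a nearly optimal plan for each grid point.

Deleting $[0,\varepsilon]$ from a plan does not raise its cost, and it lowers $\nu$ by at most $E\int_0^\varepsilon g\,dt$. Consequently,
$$|v(y)-\tilde v(y)|\le E\int_0^\varepsilon(g+y\xi c)\,dt.\tag{2.9}$$

Now $\tilde v'(y)=E[ZV'(yZ)]$. Under $Z\,dP$, the variable $\log Z$ is normal with variance $(\gamma^1)^2\varepsilon$. The $L^1$ distance between two translates of a normal density is at most the shift divided by the standard deviation. Therefore
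$$|\tilde v'(y)-\tilde v'(y')|\le\frac{f_0\,|\log(y/y')|}{|\gamma^1|\sqrt\varepsilon}.$$
For fixed $y>0$ and small $x>0$, we obtain
$$v(y+x)+v(y-x)-2v(y)=O(\varepsilon)+O(x^2/\sqrt\varepsilon).$$
With $\varepsilon=x^{4/3}$, the right side is $o(x)$. So $v$ has no kink at $y$. ∎

***Proof of Theorem 2.1.*** Take $\kappa$ from Lemma 2.4.

**Step 1.** Suppose that a strategy starts from $w$ and has success set $A$. Then $w\ge C(A)\ge\int_A\kappa\,d\nu$, so
$$\nu(A)\le\frac wk+\int_A\Big(1-\frac\kappa k\Big)d\nu\le\frac wk+E\Big(1-\frac{\kappa_\delta}k\Big)^+.\tag{2.10}$$
When $w=C(A_k)$, the strategy of Lemma 2.2 for $A_k$ attains this bound. For any other optimal strategy, equality forces $A\subset A_k$ and $\nu(A)=\nu(A_k)$, so $A=A_k$. Lemma 2.2 identifies its wealth.

The ordering of wealth follows from (2.6), because $L^A_s/L^A_t$ and $q^A_s$ decrease with $A$. This proves part 2. Likewise, $\{\kappa<k\}$ attains (2.10) when $w=C(\kappa<k)$.

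**Step 2.** Every remaining $w\in(0,E\kappa_\delta)$ has the form
$$w=pC(A^+)+(1-p)C(A^-),\qquad 0<p<1,$$
where $k$ is an atom of $\kappa_\delta$, $A^+=A_k$ and $A^-=\{\kappa<k\}$. The right side of (2.10) then equals $p\nu(A^+)+(1-p)\nu(A^-)$.

Fix $p'\in(0,p)$ and choose events $G_j\in\mathcal F_{1/j}$ of probability $p'$. Let $A^{(j)}$ be empty until $1/j$. Afterwards, let it follow $A^+$ on $G_j$ and $A^-$ otherwise. After $1/j$, its process $q$ is that of the selected plan, and its process $L$ is at least that of the selected plan.

For integrable $\mathcal F_\infty$-measurable $X$, Blumenthal's law gives $E[X\mid\mathcal F_{1/j}]\to EX$ in $L^1$. Hence $E[X1_{G_j}]\to p'EX$. By (2.7),
$$\limsup C(A^{(j)})\le p'C(A^+)+(1-p')C(A^-)<w,$$
while $\nu(A^{(j)})\to p'\nu(A^+)+(1-p')\nu(A^-)$. Letting $p'\uparrow p$ proves (2.4) for this $w$.

**Step 3.** By Lemma 2.3, the full plan costs $\lim_kC(A_k)=E\kappa_\delta$. Formula (2.7) gives (2.5). The expression minimized in (2.4) equals $1+(w-E[\kappa_\delta\wedge k])/k$. So its infimum is $1$ for $w\ge\bar w$ and is smaller otherwise. Both sides of (2.4) vanish at $w=0$. This proves part 1.

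**Step 4.** If $\eta$ is as in part 3, then
$$E[\eta_\delta\wedge k]\le C(A_k)+k\,\nu(A_k^c)=E[\kappa_\delta\wedge k].$$
Since $\sqrt x=\frac14\int_0^\infty(x\wedge k)k^{-3/2}dk$, the process $\kappa$ is a maximizer. Strict concavity makes it unique.

Under (N), Lemma 2.5 shows that $k\mapsto E[\kappa_\delta;\kappa_\delta\le k]$ is continuous and that $Q$ is strictly increasing. This gives part 4. ∎

**Remark 2.6.** If $c=0$ and $h=\alpha$, then $C$ is additive and $\kappa=hf\xi e^{-\int h}/g$. In this frictionless case, Theorem 2.1 is the Neyman–Pearson rule of quantile hedging.

## 3. An equation for the index

A process $\kappa$ has *no ties* if, almost surely, $\{t:\kappa_t=k\}$ is Lebesgue-null for every $k$. The following equation resembles the representation of Bank and El Karoui (2004), with an occupation time in place of their running supremum.

**Theorem 3.1.** Let $c=\alpha=0$ and $I=[0,\infty)$. For a positive finite process $\kappa$, put
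$$\Gamma_t(k)=\int_t^\infty\xi_sb_s\exp\Big(-\int_0^sh_u1_{\{\kappa_u\le k\}}\,du\Big)ds,$$
and consider the equation
$$g_t\kappa_t=h_t\,E\big[\Gamma_t(\kappa_t)\mid\mathcal F_t\big].\tag{3.1}$$
Every solution with no ties equals the index. Conversely, if the index has no ties, it solves (3.1).

We first establish a marginal rule, valid in the full model of Section 2. On $I\cap[0,\tau^A)$, put
$$p^A=hf-(h-\alpha)W^A\in[0,hf].$$

**Lemma 3.2.** If $A$ and $A'$ agree off $I$, then $\tau^{A'}=\tau^A$ and
$$C(A')-C(A)=E\int_0^{\tau^A}L^{A'}\big[(1_{A'}-1_A)\,p^A+c^{A'}-c^A\big]dt.\tag{3.2}$$
If $A$ minimizes $F_k$, then on $I\cap[0,\tau^A)\cap\{W^A>0\}$,
$$L^Ap^A\le kg\ \text{ on }A,\qquad L^Ap^A\ge kg\ \text{ off }A.\tag{3.3}$$
If $c\equiv0$, the restriction $W^A>0$ can be dropped.

*Proof.* By Itô's formula, the drift of $L^{A'}W^A$ on $[0,\tau^A]$ is
$$-L^{A'}\big[c^A+hf1_{A'}+(1_A-1_{A'})\,p^A\big].$$
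The bracket is nonnegative, and $L^{A'}W^A\le\xi f$. We may therefore take expectations up to $\tau^A$. Comparison with (2.3) for $A'$ gives (3.2).

Let $U$ be a subset of the stated region. If $U\subset A$, take $A'=A\setminus U$. Then $L^{A'}\ge L^A$ and $c^{A'}\le c^A$, so
$$-k\nu(U)\le C(A')-C(A)\le-E\int1_UL^Ap^A\,dt.$$

If $U\subset A^c$, take $A'=A\cup U$. Then $L^{A'}\le L^A$. Also $c^{A'}=c^A$: either $c\equiv0$, or $U\subset\{N^A>0\}$ and zero is absorbing for $N^A$. Thus
$$k\nu(U)\le C(A')-C(A)\le E\int1_UL^Ap^A\,dt.$$
Since $U$ is arbitrary, (3.3) follows. ∎

***Proof of Theorem 3.1.***

**Step 1.** Let $\kappa$ be a solution with no ties. For a plan $A$, set
$$H^A_s(k)=\int_0^sh_u1_A1_{\{\kappa_u\le k\}}\,du,$$
and write $H_s$ when $A$ is the full plan. These are continuous distribution functions in $k$. The probability integral transform gives
$$\int_0^s1_Ah_te^{-H_s(\kappa_t)}dt\le\int_0^s1_Ah_te^{-H^A_s(\kappa_t)}dt=1-e^{-\int_0^sh1_Adt}.$$
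Equality holds when $A=\{\kappa\le k\}$.

Multiply by $\xi_sb_s$ and integrate against $dP\,ds$. The left side becomes $\int_A\kappa\,d\nu$, by Fubini's theorem and (3.1). The right side becomes $C(A)$, by (2.7). So (2.8) holds, and $\kappa$ is the index.

**Step 2.** Let $\kappa$ be the index. By (2.6), $L^{A_k}_tp^{A_k}_t=h_tE[\Gamma_t(k)\mid\mathcal F_t]$. By (3.3), this is at most $kg_t$ on $\{\kappa_t\le k\}$ and at least $kg_t$ on $\{\kappa_t>k\}$. These inequalities hold simultaneously for rational $k>0$.

Substitute rational-valued $\mathcal F_t$-measurable approximations of $\kappa_t$, from above and strictly from below. With no ties, $\Gamma_t$ is continuous. Dominated convergence gives (3.1). ∎

A window is recovered by letting the premium outside it tend to infinity.

**Proposition 3.3.** In the model of Section 2, let $\kappa^{(j)}$ be the index when insurance is also sold off $I$, at rate $\alpha+j$. Then $\kappa^{(j)}\to\kappa$ a.e.

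*Proof.* By (2.7), the corresponding costs $C^{(j)}$ increase to $C$. Fix $k$, and put $F^{(j)}=C^{(j)}-k\nu$ and $U_j=\{\kappa^{(j)}\le k\}$. Submodularity and minimality give $F^{(j)}(U_j\cup A)\le F^{(j)}(A)$ for every $A$. Hence
$$F^{(j)}(U_j\cup\dots\cup U_l)\le F^{(j+1)}(U_{j+1}\cup\dots\cup U_l)\le\dots\le F^{(l)}(U_l)\le\min F_k.$$
Since $F^{(i)}\le F^{(j)}$ for $i\le j$, lower semicontinuity gives $F^{(i)}(\limsup U_j)\le\min F_k$ for each $i$. So $\limsup U_j$ minimizes $F_k$. The same argument with intersections applies to $\liminf U_j$. Both sets therefore lie between $\{\kappa<k\}$ and $A_k$. Taking all rational $k>0$ proves the claim. ∎

## 4. Purchasing $m$-year deferred $n$-year term life insurance under age-dependent mortality

Now let $d=1$. The rate $r>0$, the Sharpe ratio $\gamma=(\mu-r)/\sigma$ and the goal $f$ are constants. The set $I$ is deterministic, for example $[m,m+n]$. The functions $\lambda$, $h1_I$, $\alpha$ and $c$ are deterministic, Borel and locally bounded, and $0\le c\le rf$.

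### 4.1. The case for which $\gamma\ne0$

For a control $u\in\{0,1\}$ that vanishes off $I$, let
$$dY_s=-Y_s\big[(r+\alpha+(h-\alpha)u_s)\,ds+\gamma\,dB_s\big],\qquad Y_t=y>0.\tag{4.1}$$
Define the one-dimensional control and stopping problem
$$v(t,y)=\sup_{u,\ \zeta\ge t}E\Big[\int_t^\zeta\big(gu-Y(c+hfu)\big)ds+(S_\zeta-fY_\zeta)^+1_{\{\zeta<\infty\}}\Big].\tag{4.2}$$

Given a positive Borel function $\beta$, let $Y^{t,y}$ solve (4.1) with the feedback
$$u_s=1_{\{s\in I,\ Y_s\le\beta(s)\}}.\tag{4.3}$$
Then $\log Y$ has constant nonzero volatility and a Borel drift that is bounded on bounded time intervals. We use two known facts about such equations.

- They have pathwise unique strong solutions (Zvonkin, 1974).
- The solutions have a version such that, almost surely, $Y^{t,y}_s$ is jointly continuous, each map $y\mapsto Y^{t,y}_s$ is an increasing homeomorphism of $(0,\infty)$, and $Y^{0,y}_s=Y_s^{t,Y^{0,y}_t}$ for all $t\le s$ and $y$ (Mohammed, Nilssen and Proske, 2015).

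Also, by Girsanov's theorem, the law of $Y_s$ in (4.1) is equivalent to Lebesgue measure on $(0,\infty)$, for every control and every $s>t$.

**Theorem 4.1.** The function $v(t,\cdot)$ is convex and continuously differentiable, and
$$\Phi(w)=\inf_{y>0}\{v(0,y)+wy\}.$$
Put $\hat w=-v_y$. For each $t\in I$, there is a unique $\beta(t)>0$ such that
$$\beta(t)\big[h(t)f-(h(t)-\alpha(t))\,\hat w(t,\beta(t))\big]=g(t).\tag{4.4}$$

Given $w\in(0,\bar w)$, choose $y$ with $\hat w(0,y)=w$. Until it reaches $0$ or $f$, the optimal wealth is $W_t=\hat w(t,Y^{0,y}_t)$. During this time, insurance of $f-W_t$ is held exactly when $t\in I$ and $Y^{0,y}_t\le\beta(t)$. In particular, inside the window the policyholder insures above the buy level $\hat w(t,\beta(t))$ and does not insure below it.

*Proof.* **Step 1.** Let $C_t$ be the cost for the problem started at $t$, and put $\nu_t(A)=E\int_t^\infty g1_A\,ds$. We claim that
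$$v(t,y)=\max_A\{\nu_t(A)-yC_t(A)\}.\tag{4.5}$$

Given $A$, take $u=1_{A\cap I}$ and stop at the earlier of $\tau^A$ and the first zero of $N^A$. By (2.3), the payoff in (4.2) is at least $\nu_t(A)-yC_t(A)$.

Given $(u,\zeta)$, take the plan $\{u=1\}$ before $\zeta$. Afterwards, take all dates if $S_\zeta>fY_\zeta$, and none otherwise. Its wealth at $\zeta$ is at most $f$ in the first case and zero in the second. So $\nu_t(A)-yC_t(A)$ is at least the payoff of $(u,\zeta)$. This proves (4.5).

Condition (N) holds at every starting time. Theorem 2.1 gives the formula for $\Phi$ and the differentiability of $v$. It also shows that $\hat w(t,\cdot)$ is nonincreasing, takes values in $[0,f]$ and tends to zero at infinity. As a function of $\beta$, the left side of (4.4) is therefore continuous, runs from $0$ to $\infty$, and is strictly increasing where positive. So (4.4) has a unique root.

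In (2.9), started at $t$, we have $V(y)=v\big(t+\varepsilon,\,ye^{-\int_t^{t+\varepsilon}(r+\alpha)ds}\big)$. Since $v$ is $f$-Lipschitz in $y$, that estimate shows that $v$ is jointly continuous. By convexity and differentiability, so is $\hat w$. Hence $\beta$ is Borel.

**Step 2.** Let $A=A_{1/y}$ and $Y=yL^A$, and write $W,N$ for $W^A,N^A$. We show that
$$W_t=\hat w(t,Y_t)\qquad\text{on }\{t<\tau^A,\ W_t>0\}.\tag{4.6}$$

Take an $\mathcal F_t$-measurable subset $G$ of this event. On $G$, replace the part of $A$ after $t$ by a fixed plan $U$ of the problem started at $t$. Call the result $A'$. Before $t$ we have $c^{A'}\le c^A$, because $G$ cannot occur once $N$ has vanished. Thus
$$C(A')-C(A)\le E\big[1_GL^A_t(C_t(U)-W_t)\big],\qquad\nu(A')-\nu(A)=E\big[1_G(\nu_t(U)-N_t)\big].$$
The optimality of $A$ gives $N_t-Y_tW_t\ge\nu_t(U)-Y_tC_t(U)$ on the event in (4.6). Taking optimizers $U$ of (4.5) at all rational arguments, we get
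$$N_t-Y_tW_t\ge v(t,Y_t).$$

Conditionally on the path up to $t$, the remainder of $A$ is itself a plan started at $t$, with gain $N_t$ and cost $W_t$. So $N_t-y'W_t\le v(t,y')$ for all $y'>0$. This line supports $v(t,\cdot)$ at $Y_t$, which proves (4.6). If $c\equiv0$, the restriction $W_t>0$ is not needed.

**Step 3.** Until $W$ reaches $0$ or $f$, (3.3) and (4.6) give $Y\le\beta$ on $A\cap I$ and $Y\ge\beta$ on $I\setminus A$. During this time $Y$ solves (4.1) with $u=1_{A\cap I}$, so $\{Y=\beta\}$ is null. Thus $Y$ follows the feedback (4.3), and pathwise uniqueness gives $Y=Y^{0,y}$. The last assertion follows from the monotonicity of $\hat w$. ∎

**Theorem 4.2.** Suppose also that $c=\alpha=0$ and $I=[0,\infty)$. Up to null sets, $\beta$ is the unique positive Borel solution of
$$\frac{\lambda(t)S(t)}{h(t)}=rf\int_t^\infty E\big[Y_s^{t,\beta(t)}\big]\,ds,\tag{4.7}$$
where $Y$ is driven by the feedback (4.3) for that same function. The index has no ties and is determined by $Y_t^{0,1/\kappa_t}=\beta(t)$.

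*Proof.* Here $\tau^A=\infty$ and $c=0$. So Steps 2 and 3 above hold at all times and from every starting point. Formula (2.6) gives
$$y\big(f-\hat w(t,y)\big)=rf\int_t^\infty E\big[Y^{t,y}_s\big]\,ds.$$
At $y=\beta(t)$, this and (4.4) give (4.7).

Now take any positive Borel solution $\beta$ of (4.7), with its flow. Define $\kappa_t$ by $Y_t^{0,1/\kappa_t}=\beta(t)$. Then $\{\kappa_t\le k\}=\{Y_t^{0,1/k}\le\beta(t)\}$. So $\kappa$ is progressively measurable, and almost surely, for all $s$ and all rational $k>0$,
$$kY_s^{0,1/k}=\xi_s\exp\Big(-\int_0^sh1_{\{\kappa\le k\}}\,du\Big).\tag{4.8}$$
The left side is continuous in $k$ and the right side is monotone. Hence (4.8) holds for every $k$, and its right side is continuous. This means that $\kappa$ has no ties.

The flow property now gives
$$\Gamma_t(\kappa_t)=rf\,\kappa_t\int_t^\infty Y_s^{t,\beta(t)}ds.$$
The integral is independent of $\mathcal F_t$, so (4.7) becomes (3.1). By Theorem 3.1, $\kappa$ is the index.

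Two solutions $\beta,\beta'$ therefore give the same index. By (4.8), they give the same process $Y^{0,1}$, and $\{Y^{0,1}\le\beta\}=\{Y^{0,1}\le\beta'\}$. The law of $Y_t^{0,1}$ has full support for $t>0$, so $\beta=\beta'$ a.e. ∎

**Remark 4.3.** (1) With constant data and $I=[0,\infty)$, we have $v(t,y)=e^{-\lambda t}v(0,ye^{\lambda t})$. The buy level is then constant, as in Bayraktar, Promislow and Young (2016).

(2) In Section 4 of Li and Zhang (2023), income has drift parameter $a$ and noise $l\,dB$. Put $z=\sigma\pi+l$, where $\pi$ is the stock holding. Their Model II becomes ours with net consumption $c-a+\gamma l$. Their Model I becomes ours with interest rate $r+a-c$ and net consumption $\gamma l$. Theorem 4.1 solves both, with or without deferral, when (2.1) holds and $\pi$ is unrestricted in sign.

(3) For constant $h$ and $c$, (2.5) gives $\bar w=f$ if $I=[m,m+n]$ with $m>0$. If $I=[0,n]$, it gives
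$$\bar w=f-\frac{rf-c}{r+h}\big(1-e^{-(r+h)n}\big).$$
This differs in general from the "ideal value" of Li and Zhang. Their probability formulas come from stationary equations and can be constant on intervals below the safe level. Such formulas cannot equal $\Phi$, which is strictly increasing on $[0,\bar w]$.

### 4.2. The case for which $\gamma=0$

Here the stock offers only fair bets. With a proportional loading, the solution is explicit for any mortality law of this section. Any deferral is chosen by the policyholder rather than imposed.

**Proposition 4.4.** Let $\gamma=c=\alpha=0$, $I=[0,\infty)$ and $h=(1+\theta)\lambda$ with $\theta\ge0$. Then every $A_k$ is a deterministic deferred whole life plan $[m,\infty)$, possibly empty. On $[0,\bar w]$, $\Phi$ is the least concave majorant of the points
$$\Big(f\int_m^\infty h(s)\,e^{-rs-\int_m^sh\,du}\,ds,\ \ S(m)\Big),\qquad0\le m\le\infty.$$

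*Proof.* Since $\xi$ is deterministic and $c=0$, $F_k(A)$ is the mean of $F_k(A(\omega))$, where the section $A(\omega)$ is regarded as a deterministic plan. Almost every section of $A_k$ is therefore a minimizer, and so is contained in $A_k$. Thus almost every pair of sections agree, and $A=A_k$ is deterministic.

Suppose that $A$ is not null. Let $\bar A$ be the closed support of $1_A\,dt$, and put $m=\min\bar A$ and $A'=[m,\infty)$. The function
$$R(t)=L^A_t(f-W^A_t)=rf\int_t^\infty L^A_s\,ds$$
is continuous and decreasing. By (3.3) and continuity, $(1+\theta)R\le kS$ on $\bar A$.

For $t>m$, let $t'=\max(\bar A\cap[0,t])$. Since $A$ is null on $(t',t)$,
$$\frac{L^{A'}_t}{L^A_t}\le\Big(\frac{S(t)}{S(t')}\Big)^{1+\theta}\le\frac{S(t)}{S(t')}.$$
Therefore
$$L^{A'}_tp^A_t\le\frac{S(t)}{S(t')}\,(1+\theta)\lambda(t)R(t')\le kg(t).$$
By (3.2), $F_k(A')\le F_k(A)$. Since $A$ is the largest minimizer, $A=A'$.

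The displayed points are $(C([m,\infty)),\nu([m,\infty)))$. The minimum of every $F_k$ is attained among these plans, so (2.4) gives the majorant. ∎

## 5. Summary and conclusions

In a complete Brownian market, with net consumption satisfying (2.1), the cost of meeting a goal on a set of dates is submodular. One index then ranks all dates and market states. Its law at death determines the maximum probability and the safe level. Under (N), its sublevel sets are the unique optimal success sets below the safe level, so a richer policyholder meets the goal whenever a poorer one does.

In the Black–Scholes market with nonzero risk premium, this gives a threshold rule for age-dependent mortality and any deferral and term. Without consumption, annuities or a window, equation (4.7) determines the threshold.

We have not treated consumption above the income of the goal, or positive net income with ruin at zero. Bayraktar, Promislow and Young (2016) solve the first of these for constant coefficients. Irreversible contracts, portfolio constraints and unhedgeable changes in the force of mortality also lie outside our results. At wealth levels inside a gap created by an atom of the index, we have found the value but do not claim that it is attained.

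## References

Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* 32, 1030–1067.

Bayraktar, E., Promislow, S. D. and Young, V. R. (2014). Purchasing life insurance to reach a bequest goal. *Insurance Math. Econom.* 58, 204–216.

Bayraktar, E., Promislow, S. D. and Young, V. R. (2015). Purchasing term life insurance to reach a bequest goal: time-dependent case. *N. Am. Actuar. J.* 19, 224–236.

Bayraktar, E., Promislow, S. D. and Young, V. R. (2016). Purchasing term life insurance to reach a bequest goal while consuming. *SIAM J. Financial Math.* 7, 183–214.

Bayraktar, E. and Young, V. R. (2016). Optimally investing to reach a bequest goal. *Insurance Math. Econom.* 70, 1–10.

Browne, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Probab.* 31, 551–577.

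Campbell, S., Capponi, A. and Parashar, A. (2026). Portfolio choice with competing precautionary and accumulation goals. arXiv:2606.03158.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Föllmer, H. and Leukert, P. (1999). Quantile hedging. *Finance Stoch.* 3, 251–273.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 186–196.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.

Li, Y. and Zhang, L. (2023). Achieving a given financial goal with optimal deferred term insurance purchasing policy. arXiv:2301.04118.

Liang, G., Strub, M. S., Wang, Y. and Yang, Z. (2026). Optimal investment to reach a financial goal: a stochastic control framework. arXiv:2610.10046.

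Liang, X. and Young, V. R. (2020). Reaching a bequest goal with life insurance: ambiguity about the risky asset's drift and mortality's hazard rate. *ASTIN Bull.* 50, 187–221.

Mohammed, S.-E. A., Nilssen, T. K. and Proske, F. N. (2015). Sobolev differentiable stochastic flows for SDEs with singular coefficients: applications to the transport equation. *Ann. Probab.* 43, 1535–1576.

Richard, S. F. (1975). Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model. *J. Financ. Econ.* 2, 187–203.

Sekine, J. (2000). Quantile hedging for defaultable securities in an incomplete market. *RIMS Kôkyûroku* 1165.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26, 305–321.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.* 22, 129–149.
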